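# ProbeFlow: Optimal Recovery of PDE Solutions from Learned Solver Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-posed PDE has one solution, so a Flow-Matching solver should concentrate at one point. Li et al. (2026) showed that energy descent, timed by the remaining energy, is a Flow-Matching path. For the straight path they stated a Wasserstein error of order $\sqrt\epsilon$ when the velocity has $L^2$ error $\epsilon$. We determine how accurately a learned field specifies the solution, both for the straight path and for all constant-preconditioner gradient flows of quadratic energies. The optimal error after $K$ network evaluations is the $K$-th iterate of an explicit scalar map. It is attained by a sampler, **ProbeFlow**, that needs no regularity of the network, and no sampler does better even on Lipschitz networks. On the straight path the error is $\Theta(\epsilon^{2-2^{1-K}})$. The optimal Wasserstein error is $\Theta(\epsilon^2)$, with dimension-free constants, and reaching it takes $\Theta(\log\log(1/\epsilon))$ evaluations. On the gradient path the exponent is $1+q+\dots+q^{K-1}$, where $q=(\lambda_1+\lambda_2)/(2\lambda_d)$ involves the two smallest eigenvalues and the largest. With exact preconditioning, a small constant loss determines the solution exactly.

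## 1. Introduction

Neural PDE solvers replace a costly numerical computation by a few network evaluations. Some of them use diffusion models or Flow Matching (Lipman et al., 2023; Huang et al., 2024), in which a learned velocity carries a random field toward the solution.

Li et al. (2026) justified this practice for problems with a unique solution $x^*$. Their Theorem 3.1 writes the gradient flow of an energy as a Flow-Matching path ending at $x^*$. Their quantitative result, Theorem D.6, concerns the straight path used by their model FlowPDE. For velocity error $\epsilon$, Euler step $\Delta$ and stopping time $T$, it states

$$
W_2(\text{output},\delta_{x^*})=O\Big(1-T+\frac{\Delta+\epsilon}{1-T}\Big).\tag{1}
$$

At best this is $O(\sqrt\epsilon)$, using order $1/\epsilon$ steps.

Two questions remain. The first is the correct rate: the general stability bounds reviewed in Section 2.2 are linear in $\epsilon$ and require a regular network. The second is what happens when the solver's own velocity field is learned. Their Theorem 3.1 covers only the exact field, and they leave the learned case to future work.

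In this paper, we answer both questions with matching upper and lower bounds. The main observation is that a late-time velocity locates the solution very precisely, but only at inputs that resemble the training distribution. Producing such an input requires a good estimate of the solution. Each estimate therefore gives access to a more accurate part of the network, and we show that the resulting recursion is optimal. We obtain three improvements.

- **The optimal rate.** Under the assumption of Theorem D.6, the best possible replacement for (1) is $\Theta(\epsilon^2+\epsilon\sqrt{1-T})$. It is reached in $O(\log\log(1/\epsilon))$ evaluations.
- **Learned solver fields.** For quadratic energies, we find the exact error exponent of the field in their Theorem 3.1. It exceeds that of the straight path precisely when $\lambda_1+\lambda_2>\lambda_d$.
- **The Euler sampler.** Our optimal sampler injects fresh noise, because Euler integration can fail under that assumption. If the error is controlled at the Euler iterates instead, we improve (1) to $O(1-T+\epsilon\sqrt{1-T+\Delta})$.

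## 2. Preliminaries

### 2.1. Classical Solvers and Their Paths

**Energies.** Following Li et al. (2026), consider a discretized problem $Ax=b$ in $\mathbb R^d$. We study

$$
\Phi(x)=\big((x-x^*)^\top G(x-x^*)\big)^{p/2},\qquad \frac{dx}{ds}=-M\nabla\Phi(x),\qquad t=1-\frac{\Phi(x)}{\Phi(x_0)},
$$

where $p>0$, the matrices $G$ and $M$ are symmetric positive definite, and $x_0$ is a centered nondegenerate Gaussian.

With $p=2$, the choices $G=A/2$ and $G=A^\top A$ give the CG energy (minus its minimum) and the GMRES energy. Taking $M=I$ then gives the field of their Theorem 3.1.

Taking $M=G^{-1}$ gives $x_t=x^*+(1-t)^{1/p}(x_0-x^*)$. For $p=1$ this is the FlowPDE path. These straight paths do not involve $A$, so our results on them also apply to nonlinear problems.

**Normal form.** We use coordinates proportional to $G^{1/2}x$, scaled so that the solutions of interest lie in the unit ball. This changes errors and losses by constant factors. After a change of solver time, the path is

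$$
x_t=x^*+e^{-sB}y,\qquad y=x_0-x^*,\qquad \frac1{1-t}=\Gamma(y,s):=\frac{\|y\|^p}{\|e^{-sB}y\|^p},\tag{2}
$$

with $x_0\sim\mathcal N(0,\Sigma)$. Here $B$ is the multiple of $G^{1/2}MG^{1/2}$ whose eigenvalues are $0<\lambda_1\le\dots\le\lambda_d=1$. Straight paths have $B=I$ and need no change of norm.

### 2.2. Learned Velocity Fields

**Error model.** Let $v^{x^*}(x,t)$ be the velocity of (2), and fix $T\in[1/2,1]$. A pair $(x^*,v)$ is *$\epsilon$-admissible* if $\|x^*\|\le1$, the field $v:\mathbb R^d\times[0,T)\to\mathbb R^d$ is Borel measurable, and

$$
\mathcal L(v;x^*):=\int_0^T\mathbb E\,\|v(x_t,t)-v^{x^*}(x_t,t)\|^2\,dt\le\epsilon^2.\tag{3}
$$

Inequality (3) is Assumption D.3 of Li et al. (2026).

A *sampler* is any randomized algorithm that knows $B,\Sigma,p,T,\epsilon$ and learns about $x^*$ only by evaluating $v$. A *round* is a batch of evaluations chosen before any of its answers is seen. For an output $\hat x$ we write $W_2(\hat x)=(\mathbb E\|\hat x-x^*\|^2)^{1/2}$, which is the Wasserstein distance from its law to $\delta_{x^*}$.

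**Upper bounds.** Albergo and Vanden-Eijnden (2023) and Benton et al. (2024) bound the ODE error by $\epsilon$ times a factor that depends on the Lipschitz constant of $v$. Stéphanovitch (2026) proves sharp regularity estimates and sampling rates. Closest to our setting, Biccari et al. (2026) learn gradient paths of the squared distance to a finite set. Under a one-sided Lipschitz condition, their bound is linear in $\epsilon$.

Stochastic samplers admit Girsanov bounds without regularity of the network (Chen et al., 2023). On the straight path that argument gives a divergence of order $\epsilon^2/(1-t)$ up to time $t$, which already singles out the noise level $\epsilon^2$. It does not give Wasserstein control, few-step rates or lower bounds. All these works allow more general targets than ours.

**Lower bounds.** Beyler and Bach (2025) and Zhou (2026) show that a small loss alone does not make standard samplers converge in Wasserstein distance. Xun and Price (2026) and Kou and Wang (2026) prove query and round lower bounds that grow with the dimension. Our lower bounds concern the accuracy, and they hold for a single point in any dimension.

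## 3. Method

We first state the optimal accuracy of a learned solver flow, and then describe the sampler that attains it.

### 3.1. Optimal Accuracy of Learned Solver Flows

**Reading the solution from a velocity.** Let $\rho(w)=\langle w,Bw\rangle/\|w\|^2\in[\lambda_1,1]$, and put

$$
F(w)=\frac{Bw}{\rho(w)},\qquad H(u)=\rho(B^{-1}u)\,B^{-1}u,\qquad F(0)=H(0)=0.
$$

Both maps are homogeneous of degree one and smooth away from $0$. They therefore have a common Lipschitz constant $L$, and $L=1$ when $B=I$.

**Lemma 3.1** (Readout). *The exact field is $v^{x^*}(x,t)=-F(x-x^*)/(p(1-t))$. For any field $v$, the readout $D(x,t)=x+H\big(p(1-t)v(x,t)\big)$ satisfies*

$$
\|D(x,t)-x^*\|\le pL(1-t)\,\|v(x,t)-v^{x^*}(x,t)\|.\tag{4}
$$

*Proof.* With $w=e^{-sB}y$, differentiation gives

$$
\partial_s\log\Gamma(y,s)=p\rho(w)\in[p\lambda_1,p].\tag{5}
$$

Hence $dt/ds=p(1-t)\rho(w)$, and $dw/ds=-Bw$ gives the formula for the field. Since $\rho$ is invariant under scaling, $H(F(w))=w$. As $H$ is odd, the exact field has readout $x^*$. Now (4) follows from the Lipschitz bound on $H$. □

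**The accuracy recursion.** Put $\Gamma_T=\min\{\Gamma,(1-T)^{-1}\}$, with $\Gamma_1=\Gamma$. For $\omega$ uniform on the unit sphere and $0<r\le1$, define

$$
J(r)=\mathbb E\,\Gamma_T\big(\omega,\log(1/r)\big),\qquad g(r)=J(r)^{-1/2}.
$$

Thus $J(r)$ is the mean factor by which the energy has fallen when the fastest mode has contracted by $r$, capped at the end of training. It is continuous and nonincreasing, and $J(1)=1$. By (5),

$$
J(\gamma r)\le\gamma^{-p}J(r)\qquad(0<\gamma\le1).\tag{6}
$$

For $\eta>0$ set

$$
r_0(\eta)=1,\qquad r_{k+1}(\eta)=\min\{1,\ \eta\,g(r_k(\eta))\}.\tag{7}
$$

This sequence is nonincreasing, and we call its limit $r_\infty(\eta)$.

**Theorem 3.2** (Minimax accuracy of learned solver flows). *There are constants $C\ge1\ge c>0$, depending only on $B,\Sigma,p$, such that the following hold for all $T\in[1/2,1]$, $\epsilon>0$ and $K\ge1$.*

*(a) For $\delta\in(0,1)$, there is a sampler with at most $K$ evaluations such that, on every $\epsilon$-admissible pair,*
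$$\mathbb P\big(\|\hat x-x^*\|\le r_K(CK\epsilon/\delta)\big)\ge1-\delta.$$

*(b) Let $r=r_K(C\epsilon)$. There is a sampler with $K$ rounds, each of at most $2\lceil\log_2(2K/r^2)\rceil$ evaluations, such that $W_2(\hat x)\le2r$ on every $\epsilon$-admissible pair.*

*(c) For every sampler with at most $K$ rounds and at most $N\ge K$ evaluations in total, some $\epsilon$-admissible pair has*
$$\mathbb P\Big(\|\hat x-x^*\|\ge\tfrac18\,r_K\big(c\epsilon N^{-1-p/2}\big)\Big)\ge\tfrac12.$$

*(d) For every sampler, even one given the whole function $v$, some $\epsilon$-admissible pair has*
$$\mathbb P\big(\|\hat x-x^*\|\ge\tfrac12\,r_\infty(c\epsilon)\big)\ge\tfrac12.$$

*The fields in (c) and (d) can be chosen with spatial Lipschitz constant at most three times that of the exact field, at every time. If $B=I$, the constants depend only on $p$ and the extreme eigenvalues of $\Sigma$.*

The proof is in Appendices A.1 and A.2. By (6), parts (a) and (c) with $N=K$ match up to a constant factor for fixed $K$ and $\delta$. Parts (b) and (d) place the optimal Wasserstein error between $r_\infty(c\epsilon)/3$ and $2r_\infty(C\epsilon)$.

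### 3.2. ProbeFlow

**Probes.** Suppose we have an estimate $m$ with $\|m-x^*\|\le r$. A probe imitates the training distribution with $m$ in place of $x^*$, up to the time when the two become distinguishable. We weight times by $(1-t)^{-2}$, the precision in (4). The probe law $Q_{m,r}$ is defined as follows.

- If $B=I$, let $\mu^2$ be the smallest eigenvalue of $\Sigma$, with $\mu>0$. Draw $t$ with density proportional to $(1-t)^{-2}$ on $\{t\in[0,T):(1-t)^{-1}\le(1+\mu/r)^p\}$. With $\sigma=(1-t)^{1/p}$, draw $x\sim\mathcal N((1-\sigma)m,\sigma^2\Sigma)$.
- Otherwise, draw $(y,t)$ with density proportional to $(1-t)^{-2}$ on
$$\{4\le\|y\|\le5,\quad 1\le(1-t)^{-1}<\Gamma_T(y,\log(2/r))\}.$$
Set $x=m+e^{-sB}y$, where $s$ solves $\Gamma(y,s)=(1-t)^{-1}$.

**Iteration.** Fix radii $r_0\ge\dots\ge r_K>0$ with $r_0\ge\|x^*\|$, and an integer $j\ge1$. Start from $m_0=0$. For $k=0,\dots,K-1$:

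1. Draw $2j-1$ independent probes from $Q_{m_k,r_k}$ and compute their readouts.
2. Select the readout whose $j$-th smallest distance to the readouts, itself included, is least.
3. Project it onto the ball with center $m_k$ and radius $r_k$, and call the result $m_{k+1}$.

The output is $m_K$.

**Origins of the ingredients.** Alternating prediction with fresh noise is the scheme of multistep consistency sampling (Song et al., 2023). Step 2 is the median rule of Nemirovski and Yudin (1983), in the form of Hsu and Sabato (2016). Shrinking confidence balls appear in private mean estimation (Biswas et al., 2020), and Zhou (2026) uses projection to control moments of diffusion samplers. Doubly exponential schedules, and the number $2-2^{1-K}$, occur in batched bandits (Perchet et al., 2016). Our proof of (c) exposes hidden information one round at a time, a standard method that Kou and Wang (2026) use for score oracles. The new ingredients are the probe laws and the two estimates showing that the same function $J$ governs both bounds (Lemmas A.1 and A.3).

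## 4. Analysis of the Rates

We now evaluate the recursion for the paths of interest. Proofs are in Appendix A.3.

### 4.1. The Straight Path

**Corollary 4.1** (Quadratic convergence to the one-point target). *Let $p=1$, $B=\Sigma=I$ and $0<\epsilon\le1$, and put $\mathcal E=\epsilon^2+\epsilon\sqrt{1-T}$. All implied constants below are absolute.*

*(i) For $\eta\le1$,*
$$r_K(\eta)=\max\{\eta^{2-2^{1-K}},\ \eta\sqrt{1-T}\}.$$
*In particular, the minimax Wasserstein error is $\Theta(\mathcal E)$.*

*(ii) Assume (3) and $\|x^*\|\le R$, for any known $R>0$. ProbeFlow attains $W_2=O(\mathcal E)$ with $O(\log\log(16+R/\mathcal E))$ evaluations. For $T=R=1$, every sampler with worst-case error $W_2=O(\epsilon^2)$ needs at least $(1-o(1))\log_2\log(1/\epsilon)$ evaluations.*

*(iii) Under the same assumptions, and without knowing $\epsilon$, ProbeFlow attains $W_2=O(R2^{-K}+\mathcal E)$ with $11K$ evaluations.*

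For $T=1$, one, two and three evaluations give errors of order $\epsilon$, $\epsilon^{3/2}$ and $\epsilon^{7/4}$, at any fixed confidence above $1/2$. Iteration therefore improves the worst-case accuracy of a fixed network even though the target is deterministic.

### 4.2. Solver-Induced Paths

**Corollary 4.2** (Spectral formula for the exponent). *Let $T=1$ and*

$$
q=\frac12\max_{\lambda_1\le\lambda\le1}\Big\{p\lambda-\sum_{i=1}^d(\lambda-\lambda_i)_+\Big\}.
$$

*For an integer $p\le d$ this equals $(\lambda_1+\dots+\lambda_p)/(2\lambda_d)$. Fix $B,\Sigma,p$ and let $\epsilon\to0$.*

*(i) For fixed $K$, the minimax error at confidence $0.9$ with $K$ evaluations is $\epsilon^{1+q+\dots+q^{K-1}+o(1)}$.*

*(ii) If $q<1$, the minimax Wasserstein error is $\epsilon^{1/(1-q)+o(1)}$.*

*(iii) If $q\ge1$, then $K$ rounds give $W_2\le2(C'\epsilon)^K$, where $C'$ depends only on $B,\Sigma,p$. Hence any $\epsilon<1/C'$ determines $x^*$ exactly.*

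Table 1. Optimal errors for $T=1$. The middle row assumes $B\ne I$ and omits factors $\epsilon^{o(1)}$.

| Path | $q$ | $K$ evaluations | Unlimited evaluations |
|---|---|---|---|
| Straight, $p=1$ | $1/2$ | $\epsilon^{2-2^{1-K}}$ | $\epsilon^2$ |
| Gradient flow, $p=2$ | $\frac{\lambda_1+\lambda_2}{2\lambda_d}$ | $\epsilon^{(1-q^K)/(1-q)}$ | $\epsilon^{2\lambda_d/(2\lambda_d-\lambda_1-\lambda_2)}$ |
| Exact preconditioning, $p=2$ | $1$ | $\epsilon^K$ | $0$ for small $\epsilon$ |

**Choice of path.** At equal small loss, the gradient path has a larger limiting exponent than the straight path exactly when $\lambda_1+\lambda_2>\lambda_d$. For an ill-conditioned system, $q$ is close to zero and iteration barely raises the exponent. The last row needs no knowledge of $A$, since it is the straight path on the clock $x_t=x^*+\sqrt{1-t}\,(x_0-x^*)$.

**Why two eigenvalues appear.** The energy of a typical trajectory decays at the rate set by $\lambda_1$. Rare initial errors are almost orthogonal to the slowest mode, and their energy decays faster. The weight $(1-t)^{-2}$ more than compensates for their rarity, and the probes concentrate on them.

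### 4.3. The Euler Sampler

Let $p=1$ and $B=I$, and fix a grid $0=t_0<\dots<t_n=T<1$ with steps $h_k=t_{k+1}-t_k\le\Delta$.

**The loss alone does not control Euler.** Take $x^*=0$, a unit vector $z$, and $v=v^0+\beta(t)z/(1-t)$. Here $\beta$ is smooth, takes values in $[0,1]$, and equals $1$ on the grid. Shrinking the support of $\beta$ makes (3) arbitrarily small. Yet Euler sees only the field $v^z$ and returns $(1-T)x_0+Tz$, so $W_2\ge T$.

Thus (1) needs more than (3), and its proof does evaluate the error at the Euler iterates (Li et al., 2026, Eq. (39)). A hypothesis of that kind yields a stronger bound.

**Proposition 4.3** (Euler with error controlled at its iterates). *Let $\tilde x_k$ be the Euler iterates and $u_k=v(\tilde x_k,t_k)-v^{x^*}(\tilde x_k,t_k)$. If $\sum_kh_k\mathbb E\|u_k\|^2\le\epsilon^2$, then*

$$
W_2(\tilde x_n)\le(1-T)\,W_2(x_0)+\epsilon\sqrt{1-T+\Delta}.
$$

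*Proof.* Put $\tau_k=1-t_k$ and $w_k=\tilde x_k-x^*$. Then $w_{k+1}=(\tau_{k+1}/\tau_k)w_k+h_ku_k$, so

$$
w_n=\tau_nw_0+\tau_n\sum_k\frac{h_ku_k}{\tau_{k+1}}.
$$

By Cauchy–Schwarz, the last term has $L^2$ norm at most $\epsilon\tau_n(\sum_kh_k/\tau_{k+1}^2)^{1/2}$. Finally,

$$
\sum_k\frac{h_k}{\tau_{k+1}^2}=\sum_k\frac{\tau_k}{\tau_{k+1}}\Big(\frac1{\tau_{k+1}}-\frac1{\tau_k}\Big)\le\Big(1+\frac\Delta{\tau_n}\Big)\frac1{\tau_n}.\qquad□
$$

## 5. Conclusion

We determined how much a learned solver flow reveals about a unique PDE solution, and how many rounds of evaluation are needed to extract it. One scalar recursion answers both questions. It gives quadratic accuracy on the straight path, a spectral exponent on gradient paths, and exact recovery for an exactly preconditioned quadratic energy.

## Impact Statement

This work is theoretical. Its guarantees depend on the population loss for the instance being solved, which a small loss on training instances does not certify.

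## A. Proofs

Unnumbered constants may change from line to line. In Appendices A.1 and A.2 they have the dependence stated in Theorem 3.2.

### A.1. Upper Bounds

**Lemma A.1** (Accuracy of one probe). *If $(x^*,v)$ is $\epsilon$-admissible and $\|m-x^*\|\le r\le1$, then*

$$
\mathbb E_{Q_{m,r}}\|D(x,t)-x^*\|\le C_0\,\epsilon\,g(r).
$$

*If $p=1$ and $B=\Sigma=I$, this holds under (3) for all $x^*$ and all $r>0$ with $\|m-x^*\|\le r$, taking $C_0=3$ and $g(r)=\max\{r,1-T\}^{1/2}$.*

*Proof.* **Straight paths.** Here $J(r)=\min\{r^{-p},(1-T)^{-1}\}$. The density of $t$ has normalizing constant

$$
Z=\min\{(1+\mu/r)^p,(1-T)^{-1}\}-1.
$$

The minimum is at least $\min\{(1+\mu)^p,2\}>1$, and also at least $\min\{\mu^p,1\}J(r)$. Hence $Z\ge cJ(r)$.

Given $t$, the probe and $x_t$ are Gaussian with covariance $\sigma^2\Sigma$, and their means differ by $(1-\sigma)(m-x^*)$. On the support of the probe, $(1-\sigma)/\sigma\le\mu/r$. The likelihood ratio therefore has second moment

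$$
\exp\Big(\frac{(1-\sigma)^2}{\sigma^2}\|\Sigma^{-1/2}(m-x^*)\|^2\Big)\le e
$$

under the law of $x_t$. Cauchy–Schwarz, (4) and (3) give

$$
\mathbb E_{Q_{m,r}}\|D-x^*\|\le\Big(\frac eZ\int_0^T\frac{\mathbb E\|D(x_t,t)-x^*\|^2}{(1-t)^2}\,dt\Big)^{1/2}\le p\epsilon\sqrt{e/Z}.
$$

If $p=\mu=1$, then $Z=\min\{1/r,T/(1-T)\}\ge1/(2\max\{r,1-T\})$ for every $r>0$. Since $\sqrt{2e}<3$, the last assertion follows.

**General paths.** Let $\psi_t(y)=e^{-sB}y$, where $s=s(y,t)$ solves $\Gamma(y,s)=(1-t)^{-1}$. By (5), $s$ is unique and smooth for $y\neq0$. The inverse map is $w\mapsto e^{sB}w$, where $s$ is the unique solution of $\|e^{sB}w\|=(1-t)^{-1/p}\|w\|$. So $\psi_t$ is a diffeomorphism of $\mathbb R^d\setminus\{0\}$.

Write $w=\psi_t(y)$. At fixed $t$, the quantity $\log\|y\|-\log\|w\|$ is constant. Differentiating it in the direction $By$ gives

$$
\rho(y)-\rho(w)+\rho(w)\langle\nabla_ys,By\rangle=0.
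$$

The Jacobian matrix of $\psi_t$ is $e^{-sB}(I-By\,\nabla_ys^\top)$, so its determinant is

$$
e^{-s\operatorname{tr}B}\big(1-\langle\nabla_ys,By\rangle\big)=e^{-s\operatorname{tr}B}\,\frac{\rho(y)}{\rho(w)}.\tag{8}
$$

Put $S=\log(2/r)$. The normalizing constant of the probe is

$$
Z=\int_{4\le\|y\|\le5}\big(\Gamma_T(y,S)-1\big)\,dy.
$$

We have $\Gamma_T(y,S)\ge\min\{2^{p\lambda_1},2\}>1$. Also, $\Gamma_T$ is nondecreasing in $s$ and invariant under scaling of $y$. Hence $Z\ge cJ(r)$.

Consider a probe $x=m+w$, with $w=\psi_t(y)$ and $s\le S$. Put $w'=x-x^*$ and $y'=\psi_t^{-1}(w')=e^{s'B}w'$. Since $\|w\|\ge4e^{-S}=2r$ and $\|e^{sB}(m-x^*)\|\le2\le\|y\|/2$,

$$
\frac{\|w'\|}{\|w\|}\in\Big[\frac12,\frac32\Big],\qquad\frac{\|e^{sB}w'\|}{\|y\|}\in\Big[\frac12,\frac32\Big].
$$

Also $\|y'\|/\|y\|=\|w'\|/\|w\|$, because $\psi_t$ multiplies all norms by $(1-t)^{1/p}$. Thus $\|y'\|\le7.5$, and $\|e^{s'B}w'\|$ is within a factor $3$ of $\|e^{sB}w'\|$. The derivative of $s\mapsto\log\|e^{sB}w'\|$ is at least $\lambda_1$, so $|s-s'|\le(\log3)/\lambda_1$.

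Let $\varphi$ be the density of $x_0$. By (8), the joint density of the probe and the density of $x_t$ are

$$
f(x,t)=\frac{e^{s\operatorname{tr}B}}{Z(1-t)^2}\,\frac{\rho(w)}{\rho(y)},\qquad \pi_t(x)=\varphi(x^*+y')\,e^{s'\operatorname{tr}B}\,\frac{\rho(w')}{\rho(y')}.
$$

Since $\|x^*+y'\|\le8.5$, we get $f(x,t)\le CZ^{-1}(1-t)^{-2}\pi_t(x)$. Now (4) and (3) give $\mathbb E_{Q_{m,r}}\|D-x^*\|^2\le C\epsilon^2/J(r)$. □

**Lemma A.2** (Propagation of accuracy). *Call $m_k$ accurate if $\|m_k-x^*\|\le r_k$, and put $C_1=12C_0$. Given any history in which $m_k$ is accurate, $m_{k+1}$ is inaccurate with probability at most*

$$
\alpha_k=\big(C_1\epsilon\,g(r_k)/r_{k+1}\big)^j.
$$

*If moreover $r_{k+1}\le r_k/2$ for all $k$, then for each $0\le l\le K$,*

$$
W_2(m_K)^2\le9r_l^2+9\sum_{k<l}r_k^2\alpha_k.\tag{9}
$$

*Proof.* Call a readout good if it is within $u=r_{k+1}/3$ of $x^*$. By Lemma A.1 and Markov's inequality, each readout is bad with probability at most $C_0\epsilon g(r_k)/u$. So at least $j$ are bad with probability at most $4^j(C_0\epsilon g(r_k)/u)^j=\alpha_k$.

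Otherwise at least $j$ readouts are good. Each good readout then has $j$ readouts within distance $2u$, and hence so does the selected one. Two sets of $j$ indices among $2j-1$ intersect, so the selected readout is within $3u$ of $x^*$. Projection onto a ball containing $x^*$ does not increase this distance.

For (9), let $k\le l$ be the largest index for which $m_0,\dots,m_k$ are all accurate. The projections give $\|m_K-x^*\|\le r_k+\sum_{i\ge k}r_i\le3r_k$. Each value $k<l$ has probability at most $\alpha_k$. □

*Proof of Theorem 3.2(a) and (b).* Take $C=\max\{1,2C_1\}$. Use the radii $r_k(\eta)$, with $\eta=CK\epsilon/\delta$ in (a) and $\eta=C\epsilon$ in (b). If $\eta\ge1$, all radii equal $1$ and the output $0$ suffices. Otherwise $r_{k+1}=\eta g(r_k)$, so $\alpha_k=(C_1\epsilon/\eta)^j$.

For (a), take $j=1$ and sum the $K$ failure probabilities.

For (b), take $j=\lceil\log_2(2K/r^2)\rceil$ and project $m_K$ onto the unit ball. The error never exceeds $2$, and it exceeds $r$ with probability at most $K2^{-j}\le r^2/2$. Hence $W_2^2\le3r^2$. □

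### A.2. Lower Bounds

Let $e_d$ be a unit vector with $Be_d=e_d$. The next lemma bounds the cost of misreporting the solution away from a thin slab.

**Lemma A.3** (Weight outside a slab). *For $\|x^*\|\le1$ and $0<r\le1$,*

$$
\int_0^T(1-t)^{-2}\,\mathbb P\big(|\langle x_t-x^*,e_d\rangle|\ge r\big)\,dt\le CJ(r).
$$

*Proof.* Put $y_d=\langle y,e_d\rangle$, so that $\langle x_t-x^*,e_d\rangle=e^{-s}y_d$. The event forces $s\le s_1:=\log(1/r)+\log(1+|y_d|)$. Since $(1-t)^{-2}dt=d(1-t)^{-1}$, the time integral for fixed $y$ is at most

$$
\Gamma_T(y,s_1)\le(1+|y_d|)^p\,\Gamma_T\big(y,\log(1/r)\big),
$$

where we used (5).

If $B=I$, the last factor equals $J(r)$, and $\mathbb E(1+|y_d|)^p$ is bounded in terms of $p$ and $\|\Sigma\|$. In general, write $y=\varrho\omega$ in polar coordinates. The last factor depends only on $\omega$. The radial integral $\int_0^\infty(1+\varrho)^p\varphi(x^*+\varrho\omega)\varrho^{d-1}d\varrho$ is bounded uniformly in $\omega$ and $\|x^*\|\le1$. Integrating over $\omega$ proves the claim. □

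**Hard fields.** We use targets $\xi e_d$ with $|\xi|\le1$. For $h:\mathbb R\to\mathbb R$, define

$$
v_h(x,t)=-\frac{F\big(x-h(\langle x,e_d\rangle)e_d\big)}{p(1-t)}.
$$

If $h$ is $2$-Lipschitz, the Lipschitz constant of $v_h(\cdot,t)$ is at most three times that of the exact field. Moreover, with $a=\langle x,e_d\rangle$,

$$
\|v_h(x,t)-v^{\xi e_d}(x,t)\|\le \frac{L\,|h(a)-\xi|}{p(1-t)}.
$$

Lemma A.3 therefore gives the following implication, for $\ell_i\in(0,1]$:

$$
|h(a)-\xi|^2\le\sum_ib_i^2\,\mathbf 1\{|a-\xi|\ge\ell_i\}\ \text{ for all }a
\quad\Longrightarrow\quad
\mathcal L(v_h;\xi e_d)\le C\sum_ib_i^2J(\ell_i).\tag{10}
$$

**Lemma A.4** (Two solutions, one field). *There is $c_0>0$ with the following property. If $0<\ell\le1$ and $\ell\le c_0\epsilon g(\ell)$, then every sampler has error at least $\ell/2$, with probability at least $1/2$, on some $\epsilon$-admissible pair.*

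*Proof.* Let $h$ equal $0$ on $(-\infty,\ell/4]$, equal $\ell$ on $[3\ell/4,\infty)$, and be affine in between. It is $2$-Lipschitz. For both $\xi=0$ and $\xi=\ell$,

$$
|h(a)-\xi|\le\ell\,\mathbf 1\{|a-\xi|\ge\ell/4\}.
$$

By (10) and (6), both losses are at most $C\ell^2J(\ell)\le Cc_0^2\epsilon^2$, which is at most $\epsilon^2$ for small $c_0$. The output has the same law for the two targets. The open balls of radius $\ell/2$ around them are disjoint, so one of these balls has probability at most $1/2$. □

*Proof of Theorem 3.2(d).* Take $c\le c_0$ and $\ell=r_\infty(c\epsilon)$. If $\ell=0$, there is nothing to prove. Otherwise (7) and continuity give $\ell\le c\epsilon g(\ell)$, and Lemma A.4 applies. □

*Proof of Theorem 3.2(c).* Put $\eta=c\epsilon N^{-1-p/2}$, $r_k=r_k(\eta)$ and $\gamma=1/(8N)$.

Suppose first that $r_k>\gamma r_{k-1}/4$ for some $1\le k\le K$. Then

$$
r_{k-1}\le32N\eta\,g(r_{k-1})\le32c\epsilon\,g(r_{k-1}).
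$$

For $c\le c_0/32$, Lemma A.4 with $\ell=r_{k-1}\ge r_K$ proves the claim. We may therefore assume

$$
r_k\le\gamma r_{k-1}/4\qquad(1\le k\le K).\tag{11}
$$

**Construction.** Let $U_0,\dots,U_K$ be independent and uniform on $[-1/2,1/2]$. Put $\xi_k=\sum_{i<k}r_iU_i$ and $\xi=\xi_{K+1}$. By (11), $|\xi_i-\xi_k|\le r_k$ whenever $i>k$. In particular $|\xi|\le1$. With $\chi(u)=\min\{1,(2-2|u|)_+\}$, define

$$
h_k(a)=\xi_1+\sum_{i=1}^{k-1}r_iU_i\,\chi\Big(\frac{a-\xi_i}{\gamma r_{i-1}}\Big)\quad(1\le k\le K+1),\qquad h=h_{K+1}.
$$

The function $h_k$ depends only on $U_0,\dots,U_{k-1}$.

If $|a-\xi_k|\ge\gamma r_{k-1}/2$, then for every $i>k$,

$$
|a-\xi_i|\ge\gamma r_{k-1}/2-r_k\ge r_k>\gamma r_{i-1}.
$$

So all summands of $h$ with $i>k$ vanish near $a$. This has two consequences. First, at most one summand has nonzero slope at any point, and that slope is at most $r_i/(\gamma r_{i-1})\le1/4$ in absolute value. Thus $h$ is $1/4$-Lipschitz. Second,

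$$
|a-\xi_k|\ge\gamma r_{k-1}\quad\Longrightarrow\quad h(a)=h_k(a).\tag{12}
$$

**Admissibility.** The $i$-th cutoff differs from $1$ only if $|a-\xi_i|>\gamma r_{i-1}/2$. In that case $|a-\xi|\ge\gamma r_{i-1}/4$. Let $\mathbf 1_i$ be the indicator of this last inequality. By the geometric decay (11),

$$
|h(a)-\xi|\le\frac12\sum_{i=1}^Kr_i\mathbf 1_i\le\max_ir_i\mathbf 1_i.
$$

Now (10), (6) and $r_i^2J(r_{i-1})\le\eta^2$ give

$$
\mathcal L(v_h;\xi e_d)\le C(32N)^pK\eta^2\le C\,32^pc^2\epsilon^2.
$$

For small $c$, every realization is $\epsilon$-admissible.

**One variable per round.** Fix the sampler's random seed. Consider a simulated run in which round $k\in\{1,\dots,K\}$ is answered by $v_{h_k}$, with the budget of $N$ evaluations enforced. The queries of round $k$ depend only on $U_0,\dots,U_{k-2}$. Given those variables, $\xi_k$ is uniform on an interval of length $r_{k-1}$.

Each query $(x,t)$ of round $k$ therefore satisfies $|\langle x,e_d\rangle-\xi_k|<\gamma r_{k-1}$ with conditional probability at most $2\gamma$. With probability at least $1-2\gamma N=3/4$, no query does so. On this event, (12) and induction on the rounds show that the simulated run equals the true run on $v_h$.

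The simulated output depends only on $U_0,\dots,U_{K-1}$. Given these variables, $\xi$ is uniform on an interval of length $r_K$. So that output is within $r_K/8$ of $\xi e_d$ with probability at most $1/4$.

The true error is thus at least $r_K/8$ with probability at least $1/2$ over $U$ and the seed. Some fixed value of $U$ has the same property over the seed alone. □

### A.3. Evaluation of the Recursion

*Proof of Corollary 4.1.* Write $\tau=1-T$, so that $g(r)=\max\{r,\tau\}^{1/2}$.

(i) We have $r_1=\eta$. If the formula holds for $K$, then

$$
r_{K+1}=\max\{\eta^{2-2^{-K}},\ \eta^{3/2}\tau^{1/4},\ \eta\sqrt\tau\}.
$$

The middle term is the geometric mean of $\eta^2$ and $\eta\sqrt\tau$. Since $\eta^2\le\eta^{2-2^{-K}}$, it can be dropped. Hence $r_\infty(\eta)=\max\{\eta^2,\eta\sqrt\tau\}$, and Theorem 3.2(b) and (d) give the minimax error.

(ii) We use the last assertion of Lemma A.1, which makes Lemma A.2 valid for all radii. Put $\eta=C_1\epsilon$ and $r_*=\eta^2+\eta\sqrt\tau=\Theta(\mathcal E)$. Since $\eta^2r_*\le r_*^2$ and $\eta^2\tau\le r_*^2$,

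$$
\eta\,g(r_*z)\le r_*\sqrt z\qquad(z\ge1).\tag{13}
$$

Take $j=12$ and $r_k=r_*z_k$, where $z_k=16^{(4/3)^{K-k}}$ and $K\ge1$ is least such that $r_0\ge R$. Then $K=O(\log\log(16+R/\mathcal E))$ and $z_{k+1}=z_k^{3/4}\le z_k/2$. By (13), $\alpha_k\le z_k^{-3}$. So (9) with $l=K$ gives

$$
W_2(m_K)^2\le9r_*^2\Big(256+\sum_kz_k^{-1}\Big)=O(\mathcal E^2).
$$

Conversely, a sampler with $N$ evaluations has at most $N$ rounds. For $T=R=1$, Theorem 3.2(c) and part (i) show that its worst-case error satisfies

$$
W_2\ge c\,\epsilon^2N^{-3}\,\epsilon^{-2^{1-N}}.
$$

If this error is $O(\epsilon^2)$, then $2^{1-N}\log(1/\epsilon)\le3\log N+O(1)$. Hence $N\ge(1-o(1))\log_2\log(1/\epsilon)$.

(iii) Take $j=6$ and $r_k=R2^{-k}$, which do not depend on $\epsilon$. Put $z_k=r_k/r_*$. Let $l$ be the first index with $z_l<1$, or $K$ if there is none. For $k<l$, (13) gives $\alpha_k\le64z_k^{-3}$. Since $\sum_{k<l}z_k^{-1}\le2$, (9) yields

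$$
W_2(m_K)^2\le9\max\{r_*,r_K\}^2+9\cdot128\,r_*^2.\qquad□
$$

**Lemma A.5** (Growth of $J$). *If $T=1$, then for $0<r\le1$, with constants depending on $d$ and $p$,*

$$
c\,r^{-2q}\le J(r)\le C\,r^{-2q}\big(1+\log(1/r)\big).
$$

*Proof.* Assume $r<1$. Put $X=(\sum_ir^{2\lambda_i}\omega_i^2)^{1/2}\in[r,r^{\lambda_1}]$, so that $J(r)=\mathbb EX^{-p}$. For $\lambda\in[\lambda_1,1]$, let

$$
u_i=r^{(\lambda-\lambda_i)_+},\qquad E_\lambda=\{|\omega_i|\le u_i\text{ for all }i\},\qquad \kappa(\lambda)=\sum_i(\lambda-\lambda_i)_+.
$$

Note that $u_d=1$.

We claim that $\mathbb P(E_\lambda)$ is comparable to $\prod_iu_i=r^{\kappa(\lambda)}$. Write $\omega=z/\|z\|$ with $z$ uniform in the unit ball. The event $E_\lambda$ implies $|z_i|\le u_i$ for all $i$, which gives the upper bound. For the lower bound, consider the box given by $z_d\in[1/2,3/4]$ and $|z_i|\le u_i/(2\sqrt d)$ for $i<d$. It lies in the unit ball, and $E_\lambda$ holds on it.

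On $E_\lambda$ we have $X\le\sqrt d\,r^\lambda$. Hence $J(r)\ge c\,r^{-p\lambda+\kappa(\lambda)}$, and the best $\lambda$ gives the lower bound. Conversely, $X\le r^\lambda$ implies $E_\lambda$. Therefore

$$
J(r)=r^{-p\lambda_1}+p\log(1/r)\int_{\lambda_1}^1r^{-p\lambda}\,\mathbb P(X\le r^\lambda)\,d\lambda\le Cr^{-2q}\big(1+\log(1/r)\big).\qquad□
$$

*Proof of Corollary 4.2.* The concave function $p\lambda-\kappa(\lambda)$ has slope $p-\#\{i:\lambda_i<\lambda\}$ away from the eigenvalues. For an integer $p\le d$ it is therefore maximal at $\lambda_p$, where it equals $\lambda_1+\dots+\lambda_p$. Recall that $\lambda_d=1$.

(i) Lemma A.5 gives $g(r)=r^{q+o(1)}$ as $r\to0$. By induction, $r_K(\eta)=\eta^{1+q+\dots+q^{K-1}+o(1)}$. Apply Theorem 3.2(a) and (c).

(ii) Since $g(r)\le Cr^q$, we have $r_\infty(\eta)\le(C\eta)^{1/(1-q)}$. For each $q'\in(q,1)$, Lemma A.5 also gives $g(r)\ge c'r^{q'}$ for some $c'>0$. For small $\eta$, the number $\ell=(c'\eta)^{1/(1-q')}\le1$ then satisfies $\eta g(\ell)\ge\ell$. By monotonicity of $g$, every $r_k(\eta)$ is at least $\ell$. Let $q'\downarrow q$ and apply Theorem 3.2(b) and (d).

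(iii) Here $g(r)\le Cr$, so $r_K(\eta)\le(C\eta)^K$. Apply Theorem 3.2(b). □

The last row of Table 1 has no $\epsilon^{o(1)}$ factor, because $g(r)=r$ exactly in that case.

## B. Limitations

For curved paths we treat powers of quadratic energies and continuous gradient dynamics. General nonlinear energies and discrete Krylov iterations are not covered. In the curved case the constants depend on the dimension and on $B$, and the sampler applies functions of $B$. That result measures the information in the network and makes no claim about arithmetic cost.

Paths are compared at equal values of their own losses, with uniform weight in time. We do not study how hard these losses are to attain. In particular, exact recovery uses the loss up to $T=1$ on a path whose velocity is unbounded there. Partially observed problems, whose targets are not single points, are outside our scope, and we report no experiments.
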